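# Reinforcement Learning with Delayed and Missing State Observations Needs Time Stamps: An $\exp(\tilde\Theta(\sqrt D))$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular reinforcement learning (RL) stays efficient when state observations are delayed by up to $D$ steps, and also when they are lost at random. In both settings, the existing theory lets the agent work out which step each observation describes. We show that this information is essential. Suppose observations are independently delayed and lost, and carry no time stamp. Then every regret bound of the form $C(D)\,\mathrm{poly}(S,A,H)K^\rho$ with $\rho<1$ must have $C(D)\ge\exp(c\sqrt{D/\log D})$. Here $S$, $A$, $H$ and $K$ count states, actions, rewarded steps and episodes. The lower bound holds for deterministic systems and a known delay distribution. Even with three states, two actions and no loss, regret stays linear for superpolynomially many episodes. We also give an algorithm that finds a near-optimal action sequence in any tabular system with overhead $\exp(O(\sqrt D))$. For deterministic systems, this determines $\log C(D)$ up to a factor of order $\sqrt{\log D}$.

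## 1 Introduction

An agent that controls a system over a network receives the state late, and sometimes not at all. Chen et al. (2023) proved that neither impairment destroys the sample efficiency of RL in a tabular Markov decision process (MDP). For delays of at most $D$ steps they obtained regret $\tilde O((H\wedge D)^{5/2}\sqrt{H^3SAK})$, and for random losses they obtained polynomial bounds as well. Lee and Jamieson (2026) later showed that the optimal dependence on the delay is $\sqrt D$.

Each of the two models of Chen et al. contains a side condition. Delayed observations arrive in order, and missing observations are announced. Both conditions let the agent label every observation with its step, simply by counting. The labels disappear once packets are delayed independently and dropped silently. This paper asks whether the polynomial guarantees extend to such a channel. We show that they do not: the $\sqrt D$ moves into the exponent.

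**Why existing lower bounds do not apply.** Hard instances for partially observed MDPs hide a combination lock behind two states with the same emission. Our channel reports states exactly, and its delays and losses do not depend on the state. Success and failure can therefore be hidden only in the *timing* of the reports. Yet the MDP has to remember which of the two occurred, so the corresponding paths must differ at every step. Moreover, the agent knows when it acts, and an action cannot affect earlier states. This acts as a weak time stamp, which is the source of the exponent $1/2$.

**Our results.** All our hard instances are deterministic. Impaired observability thus costs them nothing in optimal value, and the whole difficulty lies in learning.

- For every $m\ge2$, we construct MDPs with $m+1$ states on which regret stays linear for about $\min\{A^m,\exp(c\sqrt{D/(m^3\log D)})\}$ episodes (Theorem 4.1). This result assumes an observation rate of at most $1/4$.
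- With three states, two actions and any observation rate, including no loss, regret stays linear for $2^{D^{1/15}}/8$ episodes (Theorem 4.2).
- For every MDP and every unknown delay distribution, $e^{O(\sqrt D)}\,\mathrm{poly}/\epsilon^2$ episodes suffice to find an $\epsilon$-optimal action sequence (Theorem 5.2). Hence the optimal overhead on deterministic MDPs is $\exp(\tilde\Theta(\sqrt D))$ (Corollary 5.3).

### 1.1 Related Work

MDPs with delayed states were studied by Katsikopoulos and Engelbrecht (2003) and Walsh et al. (2007). The closest results to ours are those of Chen et al. (2023) and Lee and Jamieson (2026), whose lower bounds are polynomial in $D$. Unlabelled delays have been analyzed for *rewards*, both in bandits (Pike-Burke et al., 2018) and in MDPs (Mondal and Aggarwal, 2023). There the cost is polynomial. Liotet (2023, Section 3.4.7) notes the absence of work on unlabelled delays of *states*, and we know of no earlier sample complexity bounds for them.

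Our proofs borrow several ideas.

- Combination locks are standard under partial observability (Krishnamurthy et al., 2016; Jin et al., 2020).
- The filter with quadratically spaced nodes in Lemma B.1 is due to Güntürk (2003), who used it for one-bit sigma-delta quantization. We apply it to permutation matrices.
- Lemma 4.3 solves a Prouhet–Tarry–Escott problem with an added constraint, by a Fourier argument in the style of Kuperberg et al. (2017).
- Lemma 5.1 adapts the Chebyshev polynomial method of Borwein et al. (1999). Related estimates govern mean-based trace reconstruction (De et al., 2017; Nazarov and Peres, 2017).
- Our algorithm combines optimism with a volume argument, as in Jiang et al. (2017).

### 1.2 MDP Preliminaries

We consider episodic MDPs with $S$ states, $A$ actions, a fixed initial state, step-dependent transitions and rewards $r_h(s,a)\in[0,1]$. An episode lasts $\tilde H\ge H$ steps, and $r_h=0$ for $h>H$. The extra steps give late observations time to arrive while the system keeps running. An MDP is *deterministic* if all its transitions are.

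**Notation.** We write $[n]=\{1,\dots,n\}$. The Frobenius norm is $\|\cdot\|_F$ and the total variation distance is $\|\cdot\|_{\rm TV}$. Logarithms are natural unless marked otherwise.

## 2 Problem Formulation

**Assumption 2.1.** At step $h$ the system sends the packet $(s_h,r_h(s_h,a_h))$. It is lost with probability $1-\lambda$. Otherwise it arrives at the end of step $h+d_h$, where $d_h$ has distribution $w$ on $\{0,\dots,D\}$ and $D\ge1$. All losses and delays are independent of each other and of the MDP.

**Protocol 1** (one episode). For $h=1,\dots,\tilde H$:

1. The agent chooses $a_h$ using everything it has seen.
2. The system sends its packet and moves to the next state.
3. The agent sees the multiset of packets arriving at this step.

Packets due after step $\tilde H$ are discarded. The agent thus knows when each packet arrived, but not when it was sent.

Let $V^*$ be the value of the best policy executable under Protocol 1. The expected regret is
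$$\mathrm{Regret}(K)=KV^*-\mathbb E[\text{total reward in $K$ episodes}].$$
In a deterministic MDP, a fixed action sequence attains $V^*$, and $V^*$ equals the optimal value under full observation.

**The same channel with time stamps.** Suppose packets carry their index $h$, and $\tilde H>H+D$. Then deterministic MDPs are easy. The agent follows known transitions to an unknown triple $(h,s,a)$, and learns that triple once packets $h$ and $h+1$ both arrive. When no unknown triple is reachable, it plays optimally. Its regret is at most $SAH^2/\lambda^2$ for every $D$ and $K$.

## 3 Construction of Hard MDPs

### 3.1 Locks

Fix test times $t_1<\dots<t_m\le H$ and state paths $u^1,\dots,u^m\in\mathcal S^{\tilde H}$. A *lock* is a family of deterministic MDPs, indexed by a password $\theta\in\mathcal A^m$, with two properties.

- If $a_{t_j}=\theta_j$ for all $j$, the total reward is $H-t_m$.
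- Otherwise, let $j$ be the first failed test. Then the state path is $u^j$ and every reward is zero.

The failure paths $u^j$ do not depend on $\theta$. Let $G(u)$ be the law of the record of arrivals when the path is $u$ and all rewards vanish.

**Proposition 3.1.** *Consider a lock with $H\ge2t_m$. Suppose all delays are at least $t_m$, and $\|G(u^j)-G(u^1)\|_{\rm TV}\le\delta$ for all $j$. If $K\le\frac14\min\{A^m,1/\delta\}$, then every algorithm has $\mathrm{Regret}(K)\ge HK/4$ for some password.*

The proof is in Appendix A.1. The algorithm may know everything except the password.

### 3.2 A Smooth Delay Distribution

Both lower bounds use the same delay distribution, a classical convolution of uniform laws. Put $\kappa=4(1+\log D)/D$. Let $U=U_1+\dots+U_D$, where the $U_i$ are independent and uniform on $[0,2/(\kappa i)]$. Then $U\le D/2$. Define $w_D$ as the law of $\lfloor D/2\rfloor+\lfloor U\rfloor$.

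To compare laws of records, we identify them with their probability generating functions. The variable $z_{t,s}$ marks an arrival of state $s$ at step $t$, and we set $z_{t,s}=1$ for $t\notin[\tilde H]$. For a real power series, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. The series of finite norm form a commutative Banach algebra, in which total variation distance is half the norm distance. For real $x$, define
$$Y_s(x)=1-\lambda+\lambda\,\mathbb E\big[z_{\lfloor D/2\rfloor+\lfloor x+U\rfloor,\,s}\big].$$
By independence,
$$G(u)=\prod_{h=1}^{\tilde H}Y_{u_h}(h).\tag{1}$$

**Lemma 3.2.** *For $0\le j\le D-2$, we have $\|Y_s^{(j)}(x)\|\le j!\,\kappa^j$. If $\lambda\le1/4$, then $\ell_s(x)=\log Y_s(x)$ is well defined, vanishes for $x\ge\tilde H+1$, and satisfies $\|\ell_s^{(j)}(x)\|\le j!\,(2\kappa)^j$.*

The proof is in Appendix A.2.

## 4 Lower Bounds on Regret

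### 4.1 The $\sqrt D$ Exponent

**Theorem 4.1.** *Let $w=w_D$, $\lambda\le1/4$, $A,m\ge2$ and $\tilde H\ge H\ge2m$. Suppose that*
$$q:=\Big\lfloor\sqrt{\frac{D}{500\,m^3(1+\log D)}}\Big\rfloor\ge1
\qquad\text{and}\qquad
K\le\frac14\min\Big\{A^m,\ \frac{e^{q}}{2m^3\tilde H}\Big\}.$$
*Then every algorithm has $\mathrm{Regret}(K)\ge HK/4$ on some deterministic MDP with $m+1$ states and $A$ actions.*

The proof is in Appendix B.1. We comment on the construction and its consequences.

**Proof sketch.** The password is tested in the first $m$ steps. From then on, the $m$ failure paths occupy $m$ distinct states, so each step is described by a permutation matrix. We choose these matrices greedily. Each choice cancels the slowly varying part of the discrepancy that the paths have accumulated so far. The channel averages out what remains, up to an error of $e^{-q}$ per step and state.

**Dependence on $A$.** For fixed $m$ and $A\approx e^{q/m}$, regret is linear for about $A^m$ episodes. No fixed polynomial in $S$, $A$ and $H$ absorbs this for all $m$, which gives the lower bound in Corollary 5.3. For $A=2$ and $\tilde H=\mathrm{poly}(D)$, the choice $m=\lfloor D^{1/5}/\log D\rfloor$ gives $\exp(\tilde\Omega(D^{1/5}))$ episodes.

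### 4.2 Three States, Two Actions and No Loss

Theorem 4.1 uses heavy loss, and it uses a system that keeps transmitting until the agent stops listening. Superpolynomial hardness needs neither feature.

**Theorem 4.2.** *Let $D$ exceed an absolute constant. Let $w=w_D$, $\lambda\in(0,1]$, $\tilde H\ge H\ge D$ and $K\le2^{D^{1/15}}/8$. Then every algorithm has $\mathrm{Regret}(K)\ge HK/4$ on some deterministic MDP with three states and two actions. This remains true if the system stops sending after step $H$ and the agent waits for every packet.*

The proof is in Appendix B.3. The lock stores one bit by running through one of two words. These must differ everywhere, so that the bit survives. They must also have matching moments, so that it stays hidden.

**Lemma 4.3.** *For all large $q$ and $N=q^7$, there are words $v^+,v^-\in\{1,2,3\}^N$ such that $v_h^+\ne v_h^-$ for every $h$ and*
$$\sum_{h:\,v^+_h=s}h^j=\sum_{h:\,v^-_h=s}h^j\qquad\text{for all } s\in\{1,2,3\},\ 0\le j<q.$$

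The proof is in Appendix B.2. The third letter is necessary. With two letters, such words would give a polynomial with coefficients $\pm1$ and a zero of order $q$ at $1$. Boyd (1997) proved that this forces $N\ge e^{(1+o(1))\sqrt q}$.

## 5 Learning without Time Stamps and a Matching Upper Bound

Changing one action perturbs the law of the next state. If all later actions are held fixed, the perturbation cannot grow in $\ell_1$ norm. The next lemma limits how well a delay distribution can conceal such a signal. Put
$$\alpha=\tfrac14\exp\big(-10(\lceil\sqrt D\rceil+1)\big).$$

**Lemma 5.1.** *Let $w$ be any distribution on $\{0,\dots,D\}$. Let $f_0,\dots,f_{12D}\in\mathbb R^S$ satisfy $\|f_k\|_1\le\|f_0\|_1$ for all $k$. Then*
$$\sum_{t=0}^{12D}\Big\|\sum_{k=0}^tw(t-k)f_k\Big\|_1\ge\alpha\|f_0\|_1.$$

The proof is in Appendix C.1.

In this section $\tilde H=H+12D$, the rate $\lambda$ is known, and $w$ is unknown. Fix a default action $a_0$, and play it after step $H$. For $x\in\mathcal A^H$, let $V(x)$ be the value of $x$. Let $O(x)_{t,s}$ be the expected number of packets with state $s$ arriving at step $t$. Define the *probe*
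$$x[h,a]=(x_1,\dots,x_{h-1},a,a_0,\dots,a_0).$$
A *model* consists of an MDP and a delay distribution on $\{0,\dots,D\}$.

**Algorithm 1** (optimistic probing).

1. **Input:** accuracy $\epsilon\in(0,1]$ and failure probability $\gamma$.
2. Set $\beta=\epsilon\lambda\alpha/(200DH^2S^{3/2})$. Let $T$ be the least positive integer with $2^T>(1+TH/\beta^2)^{SH}$, and set $\eta=\beta/\sqrt T$.
3. For $i=1,\dots,T$:
   - Consider the models that match every earlier estimate to within $\eta$. Choose such a model and a sequence $x^i$ that jointly maximize the value. If no model matches, choose $x^i$ arbitrarily.
   - For each $h\in[H]$ and $a\in\mathcal A$, play $x^i[h,a]$ for $\lceil(H+D)^2(\lambda\eta)^{-2}\log(4THAS\tilde H/\gamma)\rceil$ episodes. Estimate $O$ by the average arrival counts, and $V$ by the average received reward divided by $\lambda$.
4. **Return** the $x^i$ with the largest estimated value. Note that $x^i=x^i[H,x^i_H]$ is itself a probe.

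**Theorem 5.2.** *Suppose Assumption 2.1 holds. For any MDP, with probability at least $1-\gamma$, Algorithm 1 returns $\hat x$ with $V(\hat x)\ge\max_xV(x)-\epsilon$. It uses at most*
$$e^{c\sqrt D}\,\frac{S^5AH^9\iota^3}{\lambda^4\epsilon^2}$$
*episodes, where $\iota=\log\frac{2SAH}{\lambda\epsilon\gamma}$ and $c$ is an absolute constant.*

The proof is in Appendix C.2. We have not optimized the polynomial factors, and the algorithm is not computationally efficient. In a stochastic MDP the guarantee is relative to the best action sequence. In a deterministic MDP it is relative to $V^*$.

**Corollary 5.3.** *Fix $\lambda\in(0,1/4]$, $p\ge11$ and $\rho\in(2/3,1)$. Let $C^*(D)$ be the infimum of the numbers $C$ with the following property. For all $S,A,H,K$, some algorithm has $\mathrm{Regret}(K)\le C(SAH)^pK^\rho$ on every deterministic MDP and for every delay distribution on $\{0,\dots,D\}$. Then, for large $D$,*
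$$c_1\sqrt{D/\log D}\ \le\ \log C^*(D)\ \le\ c_2\sqrt D,$$
*where $c_1,c_2>0$ depend only on $\lambda,p,\rho$. The lower bound holds for every $p>0$ and $\rho<1$.*

The proof is in Appendix C.3.

## 6 Conclusion

The polynomial guarantees for RL with delayed or missing states depend on knowing when each state occurred. Without that knowledge, the overhead is $\exp(\tilde\Theta(\sqrt D))$ on deterministic MDPs and at least this large in general.

Two questions remain open. Our lower bound reaches the exponent $1/2$ only with many actions and $\lambda\le1/4$, so the exponent for bounded $S$ and $A$, or for a lossless channel, is undetermined. We also do not know whether $e^{O(\sqrt D)}$ suffices to compete with feedback policies in stochastic MDPs.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 3.1

Draw $\theta$ uniformly. No packet arrives before the last test. So the guess $(a_{t_1},\dots,a_{t_m})$ in each episode depends only on earlier records and the algorithm's internal randomness.

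Consider a reference experiment in which the records are i.i.d. from $G(u^1)$. Its guesses are independent of $\theta$, so one of them equals $\theta$ with probability at most $K/A^m$.

Run the real experiment with the same internal randomness. While the two histories agree and the guess is wrong, the next records can be coupled to agree except with probability $\delta$. The real experiment therefore contains a correct guess with probability at most $K/A^m+K\delta\le1/2$.

Without a correct guess the total reward is zero, and it never exceeds $KV^*=K(H-t_m)$. The regret averaged over $\theta$ is thus at least $K(H-t_m)/2\ge HK/4$. ∎

### A.2 Proof of Lemma 3.2

The density $\omega$ of $U$ is compactly supported and of class $C^{D-2}$. The derivative of the density of $U_i$ is a signed measure of total mass $\kappa i$ in absolute value. Differentiating each of the first $j$ convolution factors once gives $\|\omega^{(j)}\|_{L^1}\le j!\,\kappa^j$. Now
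$$Y_s(x)=1-\lambda+\lambda\int z_{\lfloor D/2\rfloor+\lfloor y\rfloor,\,s}\ \omega(y-x)\,dy.$$
Hence $\|Y_s\|=1$, and $\|Y_s^{(j)}\|\le\lambda\, j!\,\kappa^j$ for $j\ge1$.

Let $\lambda\le1/4$ and $\Psi=Y_s-1$. Then $\|\Psi^{(i)}\|\le\frac12\, i!\,\kappa^i$ for $0\le i\le D-2$. By the Leibniz rule,
$$\|(\Psi^k)^{(j)}\|\le2^{-k}\binom{j+k-1}{j}\,j!\,\kappa^j .$$
Since $\sum_{k\ge1}2^{-k}\binom{j+k-1}{j}=2^j$, the series $\ell_s=\sum_{k\ge1}(-1)^{k+1}\Psi^k/k$ can be differentiated term by term and obeys the stated bound. Finally, $\Psi(x)=0$ for $x\ge\tilde H+1$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

We first reprove the properties of Güntürk's filter that we need.

**Lemma B.1.** *Let $\sigma,q\ge1$ be integers, and let $n_i=1+\sigma i^2$ for $0\le i<q$. There are reals $g_i$ with $\sum_i|g_i|\le e^{5/\sigma}$ such that every $C^q$ function $\ell$ with values in a real Banach space satisfies*
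$$\Big\|\ell(x)-\sum_ig_i\,\ell(x+n_i)\Big\|\le\frac{(\sigma q^2)^q}{q!}\sup_y\|\ell^{(q)}(y)\|.$$

*Proof.* Take the Lagrange weights $g_i=\prod_{j\ne i}n_j/(n_j-n_i)$. Apply a linear functional of norm one and use the interpolation remainder formula. Since $n_i\le\sigma q^2$, the displayed bound follows.

Put $R=q-1$. Then $g_0=\prod_{j=1}^R\big(1+\frac1{\sigma j^2}\big)\le e^{\pi^2/(6\sigma)}$. For $i\ge1$,
$$|g_i|\le\frac{g_0}{\sigma i^2}\prod_{j\in[R]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}
=\frac{g_0}{\sigma i^2}\cdot\frac{2\,(R!)^2}{(R-i)!\,(R+i)!}\le\frac{2g_0}{\sigma i^2}.$$
Therefore $\sum_i|g_i|\le g_0\big(1+\frac{\pi^2}{3\sigma}\big)\le e^{\pi^2/(2\sigma)}\le e^{5/\sigma}$. ∎

We take $\sigma=20m^3$, so that $\sum_i|g_i|\le\Gamma:=e^{1/(4m^3)}$.

**Failure paths.** The paths take values in $[m]$. Encode step $h$ by the $m\times m$ matrix $\Pi_h(j,s)=\mathbb 1\{u^j_h=s\}$. Let $J$ be the all-ones matrix and put $X_h=(I-J/m)\Pi_h$. This matrix has zero row and column sums, and $\|X_h\|_F\le\sqrt m$. Set $E_h=0$ for $h\le0$. For $h\ge1$, define
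$$Z_h=\sum_ig_iE_{h-n_i},\qquad E_h=Z_h+X_h.\tag{2}$$
These matrices also have zero row and column sums. We choose the $\Pi_h$ in order so that $\|E_h\|_F\le B:=2m^2$.

For $h\le m$, set $u_h^j=m$ if $h\le j$, and $u_h^j=j$ otherwise. Induction gives $\|E_h\|_F\le h\,\Gamma^h\sqrt m\le B$.

For $h>m$, choose a permutation matrix $\Pi_h$ with
$$\langle\Pi_h,Z_h\rangle\le-\|Z_h\|_F/m.$$
Any permutation matrix works if $Z_h=0$. Otherwise, $J/m-Z_h/(m\|Z_h\|_F)$ is doubly stochastic and satisfies this condition with equality, so Birkhoff's theorem supplies $\Pi_h$. Now $X_h=\Pi_h-J/m$, and so
$$\|E_h\|_F^2\le\|Z_h\|_F^2-\tfrac2m\|Z_h\|_F+m.$$
The right side is convex in $\|Z_h\|_F\in[0,\Gamma B]$. At $0$ it equals $m\le B^2$. At $\Gamma B$ it is at most $B^2+4m^4(\Gamma^2-1)-3m$, which is at most $B^2$ because $\Gamma^2-1\le3/(4m^3)$. This completes the induction.

**Hard instance.** The states are $[m]\cup\{\star\}$, the initial state is $m$, and the test times are $t_j=j$.

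- In state $m$ at step $h\le m$, action $\theta_h$ leads to $m$ if $h<m$ and to $\star$ if $h=m$. Every other action leads to $u^h_{h+1}$.
- For $j\in[m]$ and $h>j$, state $u^j_h$ leads to $u^j_{h+1}$ under every action.
- State $\star$ is absorbing and pays $1$ at each step up to $H$. All other rewards are zero.

At every step, the states named in these rules are distinct, so the rules are consistent. The remaining states are unreachable at that step and may be treated arbitrarily. We obtain a lock with failure paths $u^1,\dots,u^m$.

**Indistinguishability.** Fix $j$ and put $\Delta=\sum_{h\le\tilde H}\big(\ell_{u^j_h}(h)-\ell_{u^1_h}(h)\big)$. By (1), $G(u^j)=G(u^1)e^\Delta$. The difference of two rows is the same in $X_h$ as in $\Pi_h$. Substitute (2) and shift the summation index, using $\ell_s(h)=0$ for integers $h>\tilde H$. This gives
$$\Delta=\sum_{h=1}^{\tilde H}\sum_{s=1}^m\big(E_h(j,s)-E_h(1,s)\big)\Big(\ell_s(h)-\sum_ig_i\,\ell_s(h+n_i)\Big).$$
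By Lemmas 3.2 and B.1, the last factor has norm at most
$$(2\kappa\sigma q^2)^q\le(160/500)^q\le e^{-q}.$$
By the Cauchy–Schwarz inequality,
$$\|\Delta\|\le\tilde H\sqrt{2m}\,B\,e^{-q}\le\delta:=2m^3\tilde He^{-q}.$$
The hypothesis on $K\ge1$ gives $\delta\le1/4$. Hence $\|G(u^j)-G(u^1)\|_{\rm TV}\le(e^\delta-1)/2\le\delta$.

Since $q\ge1$, all delays are at least $\lfloor D/2\rfloor\ge m$. Proposition 3.1 now proves the theorem. ∎

### B.2 Proof of Lemma 4.3

Draw the pairs $(v_h^+,v_h^-)$ independently and uniformly from the six ordered pairs of distinct letters. For $\xi\in[-\frac12,\frac12]^{3\times q}$, put $F_s(h)=\sum_{j<q}\xi_{s,j}h^j$. By Fourier inversion, the probability that all the required equations hold is
$$\int\prod_{h=1}^N\chi_h(\xi)\,d\xi,\qquad
\chi_h(\xi)=\frac13\sum_{s<s'}\cos2\pi\big(F_s(h)-F_{s'}(h)\big).$$
We show that this integral is positive.

**Positive part.** Suppose all $|\xi_{s,j}|\le N^{-q-1}$. Then $|F_s(h)|\le q/N^2$ on $[N]$, so the integrand is at least $1/2$ for large $q$. This box contributes at least $\frac12N^{-3q(q+1)}=\exp(-O(q^2\log q))$.

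**A short relation.** Let $n=\lceil3q^2\log_2q\rceil$. For large $q$, the subsets of $\{0,\dots,n-1\}$ have at most $n^{q^2}<2^n$ distinct vectors of power sums of orders $0,\dots,q-1$. So two subsets have the same vector. Subtract their indicators, translate, and change sign if needed. We obtain $b_0=1$ and $b_1,\dots,b_{n-1}\in\{-1,0,1\}$ such that
$$\sum_{i<n}b_iP(i)=0\quad\text{for every polynomial $P$ of degree less than $q$}.\tag{3}$$

**Negative part.** Let $|y|_{\mathbb Z}$ be the distance from $y$ to the nearest integer. Suppose the integrand is negative at $\xi$. Then $\chi_{h_0}<0$ for some $h_0$, so some difference $F=F_s-F_{s'}$ has $|F(h_0)|_{\mathbb Z}>1/4$.

Use the plus sign below if $h_0\le N/2$, and the minus sign otherwise. For each integer $1\le d\le N/(2n)$, the points $h_0\pm di$ with $0\le i<n$ lie in $[N]$. Applying (3) to $P(i)=F(h_0\pm di)$ gives
$$\sum_{i=1}^{n-1}|F(h_0\pm di)|_{\mathbb Z}\ge\frac14,
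\qquad\text{hence}\qquad
\sum_{i=1}^{n-1}|F(h_0\pm di)|_{\mathbb Z}^2\ge\frac1{16n}.$$
By the divisor bound, each integer in $[N]$ has at most $N^{o(1)}$ representations as $di$. Summing over $d$ yields
$$\sum_{h=1}^N|F(h)|_{\mathbb Z}^2\ge N^{1-o(1)}/n^2=q^{3-o(1)}.$$

Since $1-\cos2\pi y\ge8|y|_{\mathbb Z}^2$, we have $\chi_h\le1-\frac83|F(h)|_{\mathbb Z}^2$. We also have
$$\chi_h=\frac16\Big(\Big|\sum_se^{2\pi\mathrm iF_s(h)}\Big|^2-3\Big)\ge-\frac12.$$
Together these give $|\chi_h|\le1-2|F(h)|_{\mathbb Z}^2$. So wherever the integrand is negative, its absolute value is at most $\exp(-q^{3-o(1)})$, uniformly in $\xi$. The domain has volume one, and the positive part dominates for large $q$. ∎

### B.3 Proof of Theorem 4.2

Take $m=q=\lfloor D^{1/15}\rfloor$ and $N=q^7$, and let $v^\pm$ be as in Lemma 4.3. Set $t_j=(j-1)N+1$. For large $D$, we have $t_m\le\lfloor D/2\rfloor$ and $\kappa N^2\le1/4$.

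**Hard instance.** The initial state is $1$. For $j<m$, block $j$ consists of the steps $t_j+1,\dots,t_j+N$.

- At step $t_j+i$ with $j<m$ and $1\le i<N$, state $v_i^\pm$ leads to $v_{i+1}^\pm$ under both actions. This is consistent because $v_i^+\ne v_i^-$.
- Test $j$ is passed if $a_{t_j}=\theta_j$ and either $j=1$ or the current state is $v_N^+$.
- For $j<m$, the next state is $v_1^+$ if test $j$ is passed, and $v_1^-$ otherwise.
- For $j=m$, the next state is $2$ if the test is passed, and $1$ otherwise.
- After step $t_m$ the states are absorbing, and state $2$ pays $1$ at each step up to $H$. All other rewards are zero.

This is a lock. The path $u^j$ consists of the initial state, then $j-1$ copies of $v^+$, then $m-j$ copies of $v^-$, and then ones. In particular, $u^j$ and $u^{j+1}$ differ only in block $j$.

**Indistinguishability.** Fix $j<m$ and a letter $s$. Let $x_1,\dots,x_k$ be the positions of $s$ in one of the two words; the number $k$ is the same for both. Define
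$$\Phi(\tau)=\prod_{i=1}^kY_s(t_j+\tau x_i).$$
Then $\Phi(1)$ is the factor that letter $s$ in block $j$ contributes to (1). For $l\le q$,
$$\frac{\Phi^{(l)}(\tau)}{l!}=\sum_{l_1+\dots+l_k=l}\ \prod_{i=1}^k\frac{x_i^{l_i}\,Y_s^{(l_i)}(t_j+\tau x_i)}{l_i!}.$$
At $\tau=0$, this is a symmetric polynomial of degree $l$ in the $x_i$. It therefore depends only on their power sums up to order $l$. For $l<q$ it is the same for both words.

For $l=q$, Lemma 3.2 bounds its norm by $(\kappa\sum_ix_i)^q\le(\kappa N^2)^q\le4^{-q}$. By Taylor's theorem, the two values of $\Phi(1)$ differ by at most $2\cdot4^{-q}$ in norm.

All other factors in (1) have norm one. Replacing one letter of one block at a time gives
$$\|G(u^j)-G(u^1)\|_{\rm TV}\le3m\,4^{-q}\le2^{-q}.$$
Proposition 3.1 then applies for $K\le2^q/4$, which covers the stated range. If the system stops sending after step $H$, we only remove factors common to all failure paths, and the argument is unchanged. ∎

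## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.1

We may assume $f_0\ne0$. Take inner products with the sign vector of $f_0$ and rescale. It then suffices to treat scalars with $f_0=1$ and $|f_k|\le1$. Set $f_k=0$ for $k>12D$, and put
$$F(z)=\sum_kf_kz^k,\qquad W(z)=\sum_dw(d)z^d.$$

Let $n=\lceil\sqrt D\rceil+1$, and let $\mathsf T_{2n}$ be the Chebyshev polynomial of degree $2n$. Define the polynomials
$$Q(y)=\frac{1-\mathsf T_{2n}(y)}{4n^2(1-y)},\qquad P(y)=y^nQ(y)^2=\sum_{j=n}^{5n}P_jy^j.$$
Since $\mathsf T_{2n}'(1)=4n^2$, we have $P(1)=1$. For $k\ge1$, the facts $|\mathsf T_{2n}|\le1$ on $[0,1]$ and $n\ge2$ give
$$0\le P(e^{-k/D})\le\frac1{4n^4(e^{k/D}-1)^2}\le\frac1{4k^2}.$$
Therefore
$$\sum_jP_jF(e^{-j/D})=\sum_kf_kP(e^{-k/D})\ge1-\frac{\pi^2}{24}>\frac12.$$

By the Chebyshev recurrence, the absolute coefficients of $\mathsf T_{2n}$ sum to at most $9^n$. The $2n$ coefficients of $4n^2Q$ are partial sums of those of $1-\mathsf T_{2n}$. So the absolute coefficients of $Q$ sum to at most $9^n$, and $\sum_j|P_j|\le81^n\le e^{5n}$.

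It follows that some $z=e^{-j/D}$ with $n\le j\le5n$ has $|F(z)|\ge e^{-5n}/2$. At this point $W(z)\ge z^D\ge e^{-5n}$, so $|W(z)F(z)|\ge e^{-10n}/2$.

Every coefficient of $WF$ has absolute value at most one. The terms of degree above $12D$ thus contribute at most
$$z^{12D}\frac{z}{1-z}\le e^{-12n}\frac Dn\le ne^{-12n}\le\frac{e^{-10n}}4.$$
The absolute values of the remaining coefficients sum to at least $e^{-10n}/4=\alpha$. ∎

### C.2 Proof of Theorem 5.2

Let $\mu_h^x$ be the law of $s_h$ under $x$, written as a row vector. Let $P_h^a$ be the transition matrix of action $a$ at step $h$.

**Valid optimism.** Each estimate averages independent unbiased samples that lie in $[0,(H+D)/\lambda]$. There are at most $2THAS\tilde H$ estimates. By Hoeffding's inequality, all are within $\eta$ of the truth with probability at least $1-\gamma$. We work on this event.

The true model always matches the estimates. So the model chosen in round $i$ gives $x^i$ a value of at least $\max_xV(x)$. On every earlier probe, its values of $V$ and of each entry of $O$ are within $2\eta$ of the true ones.

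**A round spanned by earlier rounds.** Put
$$\phi(x)=(\mu_1^x,\dots,\mu_H^x)^\top\in\mathbb R^{SH},\qquad
\Lambda_i=\beta^2I+\sum_{j<i}\phi(x^j)\phi(x^j)^\top.$$
Suppose $\phi(x^i)^\top\Lambda_i^{-1}\phi(x^i)>1$ in every round. Then the determinant at least doubles $T$ times. Since $\|\phi\|_2^2\le H$, this gives $2^T\le(1+TH/\beta^2)^{SH}$, contradicting the choice of $T$.

So fix a round $i$ in which $x=x^i$ satisfies $\phi(x)^\top\Lambda_i^{-1}\phi(x)\le1$. Let $y$ range over $x^1,\dots,x^{i-1}$, with multiplicity. Put $c_y=\phi(y)^\top\Lambda_i^{-1}\phi(x)$ and $e=\beta^2\Lambda_i^{-1}\phi(x)$. Direct computation gives
$$\phi(x)=\sum_yc_y\phi(y)+e,\qquad \|c\|_2^2+\|e\|_2^2/\beta^2\le1.$$
Writing $e_h$ for block $h$ of $e$, we obtain
$$\mu_h^x=\sum_yc_y\mu_h^y+e_h,\qquad\|c\|_1\le\sqrt T,\qquad\|e_h\|_1\le\sqrt S\beta.\tag{4}$$
Comparing total masses shows that $\bar c:=\sum_yc_y\ge1-\sqrt S\beta\ge1/2$.

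**Transfer to the optimistic model.** Primes denote quantities in the model chosen in round $i$. For $h<H$, define
$$\nu_h=\sum_yc_y\mu_h^y\big(P_h^{x_h}-P_h^{y_h}\big),\qquad
R_h=\sum_yc_y\big(O(y[h,x_h])-O(y[h,y_h])\big).$$
Define $\nu_h'$ and $R_h'$ with the same coefficients $c_y$. By (4), $\nu_h=e_{h+1}-e_hP_h^{x_h}$, so $\|\nu_h\|_1\le2\sqrt S\beta$.

The two probes in each term of $R_h$ have the same state laws up to step $h$. Hence, for $0\le t\le12D$, row $h+1+t$ of $R_h$ equals
$$\lambda\sum_{k=0}^tw(t-k)f_k,\qquad\text{where } f_0=\nu_h,\quad f_{k+1}=f_kP_{h+1+k}^{a_0}.$$
Stochastic matrices do not increase the $\ell_1$ norm, so $\|f_k\|_1\le\|f_0\|_1$. The entries in these rows of $R_h$ are therefore at most $2\sqrt S\beta$ in absolute value.

The entries of $R_h'-R_h$ are at most $4\eta\sqrt T=4\beta$ in absolute value. The same representation holds for $R'_h$ in the primed model. Lemma 5.1, applied in that model, gives
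$$\|\nu_h'\|_1\le\frac{13DS\,(2\sqrt S\beta+4\beta)}{\lambda\alpha}\le\frac{78DS^{3/2}\beta}{\lambda\alpha}.\tag{5}$$

**Comparing values.** For each state, consider the value from step $h+1$ onward of following $x$, minus the value of playing $a_0$ throughout. Collect these differences in a column vector $b_{h+1}$. Then $\|b_{h+1}\|_\infty\le H$ and $b_{H+1}=0$. For any action $a$,
$$V(y_1,\dots,y_{h-1},a,x_{h+1},\dots,x_H)=V(y[h,a])+\mu_h^yP_h^ab_{h+1}.$$
Subtract the case $a=y_h$ from the case $a=x_h$ and sum over $h$. The left side telescopes to $V(x)-V(y)$. Weighting by $c_y$ gives
$$\bar c\,V(x)=\sum_yc_y\Big(V(y)+\sum_{h=1}^H\big(V(y[h,x_h])-V(y[h,y_h])\big)\Big)+\sum_{h<H}\nu_hb_{h+1}.$$
This identity also holds in the primed model, and every value $V(\cdot)$ on its right side belongs to an earlier probe. Subtracting the two identities and using (5),
$$\tfrac12|V'(x)-V(x)|\le2\beta(2H+1)+H^2\Big(2\sqrt S\beta+\frac{78DS^{3/2}\beta}{\lambda\alpha}\Big)\le\frac{86}{200}\,\epsilon.$$
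By optimism, $x$ is $0.86\epsilon$-optimal among action sequences. The final selection loses at most $2\eta\le0.01\epsilon$ more.

**Number of episodes.** We have $T=O(SH\log(SH/\beta))=O(SH\sqrt D\,\iota)$. The algorithm uses
$$O\Big(\frac{T^2HA(H+D)^2}{\lambda^2\beta^2}\log\frac{4THAS\tilde H}{\gamma}\Big)$$
episodes. Substituting $\beta$ and absorbing powers of $D$ into $e^{c\sqrt D}$ gives the stated bound. ∎

### C.3 Proof of Corollary 5.3

For the upper bound, run Algorithm 1 with $\epsilon=K^{-1/3}$ and $\gamma=1/K$, and play its output in any remaining episodes. On a deterministic MDP, the regret is at most $e^{O(\sqrt D)}S^5AH^{10}\lambda^{-4}K^{2/3}\iota^3$. This has the required form when $p\ge11$ and $\rho>2/3$.

For the lower bound, fix an integer $m\ge\max\{2,\,2p/(1-\rho)\}$, and let $q$ be as in Theorem 4.1. Take
$$S=m+1,\qquad H=D,\qquad A=\lceil e^{q/m}\rceil,\qquad K=\Big\lfloor \frac{e^q}{8m^3\tilde H}\Big\rfloor,$$
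where $\tilde H=13D$. For large $D$, Theorem 4.1 gives
$$C^*(D)\ge\frac{HK^{1-\rho}}{4(SAH)^p}\ge\frac{e^{(1-\rho)q/2}}{\mathrm{poly}(D)}.$$
Since $m$ is fixed, $q=\Theta(\sqrt{D/\log D})$, and the claim follows. ∎
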